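\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{A short derivation of the mean batch sojourn time\\ for polling on a circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a server that moves around a circle at constant speed and stops to serve every customer it meets. Customers arrive in Poisson batches, at independent uniform locations. For load below one, and batch sizes and service times with finite second moments, we give a short proof of the formula of Engels, Adan, Boxma and Resing for the mean batch sojourn time. The proof rests on one balance equation for the time the server needs to cover a given distance. It also gives the mean sojourn time of a batch whose distances from the server are prescribed.
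\end{abstract}

\section{Introduction}
In a polling system one server is shared by several queues, which it attends in turn. When the queues are numerous, it is convenient to replace them by the points of a circle. This continuous model goes back to Fuhrmann and Cooper \cite{FC} and to Coffman and Gilbert \cite{CG}. Kroese and Schmidt obtained the moment measures of the waiting customers \cite{KS92} and the stability condition \cite{KS93}, for customers who arrive one at a time.

Batch arrivals are motivated by order picking: an order consists of several items along the picker's route, and is ready once the last item has been collected. The relevant delay is then the batch sojourn time. Van der Gaast, Adan and de Koster \cite{GAK} studied it for finitely many queues, where mean value analysis leads to a system of linear equations. For the circle with uniform locations, Engels, Adan, Boxma and Resing \cite[Theorem 7]{EABR} found its mean in closed form.

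Their proof first obtains the mean number of waiting customers from a first-come-first-served version of the system. Next, a trimmed multi-type branching process with immigration leads to an integral equation, with an exponential kernel, for the density of waiting customers. A linear solution is proposed and verified. It is shown to be unique, with the mean number of customers as a side condition, and is then integrated against the kernel. The sequel \cite{EABR2} extends the branching approach to non-uniform locations. We know of no other derivation.

The present paper gives a shorter proof of the same theorem. We sort future arrivals by their location rather than by their ancestry: a customer who arrives at a point is served in the current tour exactly when she arrives before the server gets there. This gives a balance equation with a constant kernel. For an arbitrary customer, adding the equation at $x$ to the equation at $1-x$ shows that the mean waiting time is affine in the distance. For a given batch, we subtract the equation of the arbitrary customer, and the customers already present cancel. The branching process, the auxiliary computation of the mean number of customers, and the equation for the density with its uniqueness proof are thus no longer needed.

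Several ingredients come from earlier work. Combining PASTA with Little's law is the mean value analysis of Winands, Adan and van Houtum \cite{WAH}. Our identity \eqref{eq:little} is a form of \cite[Lemma 3]{EABR}, and we reprove it. The reflection $x\mapsto1-x$ also appears in \cite[Corollary 4.1]{EABR}, where it shows that twice differentiable solutions of the equation for the density are linear. No result on polling systems is assumed below.

Section \ref{sec:model} describes the model and the standard tools. It also checks that the steady state exists and has a finite mean workload, which \cite{EABR} takes as its starting point. Section \ref{sec:main} contains the derivation.

\section{The model and preliminaries}
\label{sec:model}
Batches arrive at a circle of length $1$ in a Poisson stream of rate $\lambda>0$. Their sizes are copies of a random variable $K\ge1$ with probabilities $p_k$ and generating function $\tilde K$. Every customer has a uniform location and a service time distributed as $B$. All these variables are independent. The server moves in one direction at speed $1/\alpha$, where $\alpha>0$, and halts to serve each customer it meets. The sojourn time $S^B$ of a batch lasts from its arrival until all its customers have been served. We write
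\[
b=\E[B],\qquad \Lambda=\lambda\E[K],\qquad \rho=\Lambda b,\qquad
r=\frac{\Lambda\E[B^2]}{2},\qquad \kappa=\frac{\E[K(K-1)]}{\E[K]}.
\]
Throughout we assume that $0<\rho<1$, and that $\E[B^2]$ and $\E[K^2]$, which occur in the final formula, are finite.

Distances are measured from the server in its direction of travel. By uniformity, the distances of newly arriving customers are independent, uniform on $(0,1)$, and independent of the past. The \emph{state} consists of the distances of the waiting customers and the residual service time $R$, which is $0$ during travel. Given the state, the waiting customers have independent service times distributed as $B$. Let $L(x)$ be the number of waiting customers at distance less than $x$, and let $V$ be the total unfinished work.

\begin{lemma}
\label{lem:stable}
The state regenerates whenever the system empties, and the regeneration cycles have finite mean. In steady state, $\E[V]<\infty$.
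\end{lemma}
\begin{proof}
Let $I[s,t]$ be the work arriving during $[s,t]$. Given the initial work $V(0)$, fix $M>V(0)$ so large that $\sigma:=1-\alpha/M>\rho$. Suppose that $V(t)>M$, and let $s$ be the start of the current period with $V>M$. A full tour begun at any moment in $[s,t]$ clears all work then present, so it lasts at least $M$. During $[s,t]$ the server therefore travels for at most $\alpha(1+(t-s)/M)$ time units, and serves for at least $\sigma(t-s)-\alpha$. Hence, for every $t$,
\[
V(t)\le M+\alpha+U(t),\qquad U(t):=\sup_{0\le s\le t}\big(I[s,t]-\sigma(t-s)\big).
\]
Here $U$ is the workload of a stable, initially empty $M/G/1$ queue that serves whole batches at speed $\sigma$. By the Pollaczek--Khinchine formula \cite{Asmussen}, $\sup_t\E[U(t)]<\infty$.

If $U(t)=0$ and no batch arrives in the next $M+2\alpha$ time units, the polling system is empty at the end of that period. So it is empty a positive fraction of the time. Each cycle contains one empty period, which is exponential with mean $1/\lambda$. The cycle length thus has finite mean and a density, so the steady state exists \cite[Chapter VI]{Asmussen}. Fatou's lemma gives $\E[V]<\infty$.
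\end{proof}

From now on $R$, $L(x)$ and $V$ refer to the steady state. We use three standard facts.

\emph{PASTA} \cite{Wolff}. An arriving batch finds the system in steady state, independently of its own size and distances. An \emph{arbitrary customer} belongs to a batch of size $k$ with probability $kp_k/\E[K]$. She therefore has on average $\kappa$ \emph{companions}, the other members of her batch, at independent uniform distances. Her own distance, her companions and the state she finds are independent.

\emph{Little's law}, in the form $H=\lambda G$ \cite{HS}. If customers incur nonnegative costs while in the system, the mean total cost rate is $\Lambda$ times the mean cost of an arbitrary customer. For example, a service of length $B$ contributes $B^2/2$ to the time integral of $R$, so $\E[R]=r$.

\emph{The compensation formula} \cite[Chapter VIII]{Bremaud}. Let the customers who arrive after time $0$ have arrival times $s_j$, locations $y_j$ and service times $B_j$. Let $H(s,y)\ge0$ be predictable, that is, determined by the history before time $s$. Then
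\begin{equation}
\label{eq:comp}
\E\Big[\sum_j B_jH(s_j,y_j)\Big]=\rho\int_0^1\!\int_0^\infty\E[H(s,y)]\dx s\dx y .
\end{equation}

\section{The mean batch sojourn time}
\label{sec:main}
The derivation has three steps. {\bf Step 1} sets up the balance equation. {\bf Step 2} solves it for an arbitrary customer. {\bf Step 3} compares a given batch with that customer, and then averages over the batch.

\subsection{Step 1: A balance equation}
Let a batch arrive at time $0$ and find the system in steady state. Let the finite set $A\subset(0,1)$ consist of the distances of its customers; we allow $A$ to be empty. For $0<x\le1$, let $T_A(x)$ be the first time at which the server has covered distance $x$, and put $t_A(x)=\E[T_A(x)]$.

\begin{lemma}
\label{lem:balance}
The function $t_A$ is bounded by $(\alpha+\E[V]+b|A|)/(1-\rho)$, and for $0<x\le 1$,
\begin{equation}
\label{eq:balance}
t_A(x)=r+\alpha x+b\,\E[L(x)]+b\,|A\cap(0,x)|+\rho\int_0^x t_A(y)\dx y .
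\end{equation}
\end{lemma}
\begin{proof}
Measure locations from the position of the server at time $0$. Up to time $T_A(x)$ the server completes the residual service, travels for a time $\alpha x$, and serves the $L(x)+|A\cap(0,x)|$ customers who are in $(0,x)$ at time $0$. This gives the first four terms. The remaining time is spent on later arrivals. A customer who arrives at time $s$ and location $y$ is among them exactly when $y<x$ and $s\le T_A(y)$. This event is determined by the history before $s$, so \eqref{eq:comp} applied to its indicator gives the last term.

For the bound, let $\tau=\min\{T_A(1),n\}$. The server is always travelling or serving, so $\tau$ is at most $\alpha$, plus the work present at time $0$, plus the work arriving in $(0,\tau]$. By \eqref{eq:comp}, $\E[\tau]\le\alpha+\E[V]+b|A|+\rho\E[\tau]$. Solve for $\E[\tau]$ and let $n\to\infty$.
\end{proof}

\subsection{Step 2: The waiting time of an arbitrary customer}
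Let $C$ be the random set of distances of the companions of an arbitrary customer, and put $w(x)=\E[t_C(x)]$. A customer has no effect on the server until it reaches her. So, if she arrives at distance $u$, the server needs a mean time $w(x)$ to cover any distance $x\le u$. In particular, her mean waiting time is $w(u)$. Averaging Lemma \ref{lem:balance} over $C$ shows that $w$ is bounded and that
\begin{equation}
\label{eq:w}
w(x)=r+\alpha x+b\,\E[L(x)]+b\kappa x+\rho\int_0^x w(y)\dx y .
\end{equation}

\begin{proposition}
\label{prop:w}
For $0<x\le1$,
\[
w(x)=r+cx,\qquad\text{where}\quad c=\frac{\alpha+2\rho r+b\kappa}{1-\rho}.
\]
\end{proposition}
\begin{proof}
Consider the time that a customer arriving at distance $u$ spends waiting at distance less than $x$. Its mean is $w(u)$ if $u\le x$. If $u>x$, the server must first cover distance $u-x$, and almost surely finds no customer at that exact point, so the mean is $w(u)-w(u-x)$. By Little's law,
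\begin{equation}
\label{eq:little}
\E[L(x)]=\Lambda\Big(\int_0^1w(u)\dx u-\int_0^{1-x}w(u)\dx u\Big)=\Lambda\int_0^x w(1-y)\dx y .
\end{equation}
Put $h(y)=w(y)+w(1-y)$ for $0<y<1$. Since $b\Lambda=\rho$, equation \eqref{eq:w} becomes
\begin{equation}
\label{eq:sym}
w(x)=r+(\alpha+b\kappa)x+\rho\int_0^x h(y)\dx y .
\end{equation}
Add this equation at $x$ and at $1-x$. As $h(y)=h(1-y)$, the result is
\[
h(x)=2r+\alpha+b\kappa+\rho\int_0^1h(y)\dx y,\qquad 0<x<1.
\]
So $h$ is constant, and equal to $(2r+\alpha+b\kappa)/(1-\rho)$. Inserting this value in \eqref{eq:sym} gives $w(x)=r+cx$.
\end{proof}

\subsection{Step 3: From a customer to a batch}
\begin{proposition}
\label{prop:batch}
Consider a batch with a nonempty set of distances $A$, and let $X=\max A$. Its mean sojourn time is
\begin{equation}
\label{eq:given}
\E[S^B\mid A]=r+cX+b\sum_{z\in A}e^{\rho(X-z)}-\frac{b\kappa}{\rho}\big(e^{\rho X}-1\big).
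\end{equation}
\end{proposition}
\begin{proof}
Subtracting \eqref{eq:w} from \eqref{eq:balance} shows that the bounded function $d=t_A-w$ satisfies
\[
d(x)=b\,|A\cap(0,x)|-b\kappa x+\rho\int_0^x d(y)\dx y .
\]
Thus $d$ starts at $0$, jumps by $b$ just after each point of $A$, and obeys $d'=\rho d-b\kappa$ in between. Hence
\[
d(x)=b\sum_{z\in A,\ z<x}e^{\rho(x-z)}-\frac{b\kappa}{\rho}\big(e^{\rho x}-1\big).
\]
The batch leaves when its customer at $X$ has been served, after a mean time $t_A(X)+b=w(X)+d(X)+b$. By Proposition \ref{prop:w} this is \eqref{eq:given}, the final $b$ being the term $z=X$ of the sum.
\end{proof}

Averaging over $A$ gives the formula of \cite[Theorem 7]{EABR}.

\begin{theorem}
\label{thm:main}
In the model of Section \ref{sec:model}, with $0<\rho<1$ and with $\E[B^2]$ and $\E[K^2]$ finite, the steady-state mean batch sojourn time is
\begin{equation}
\label{eq:main}
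\begin{aligned}
\E[S^B]={}&b+\frac{\alpha+2\rho r+b\kappa}{1-\rho}\,\E\Big[\frac{K}{K+1}\Big]+r+\frac{b\kappa}{\rho}+\frac{e^\rho-1}{\lambda}\\
&-\Big(b+\frac{b\kappa}{\rho}\Big)e^{\rho}+(b\rho+b\kappa)\int_0^1e^{\rho x}\tilde K(x)\dx x ,
\end{aligned}
\end{equation}
where $b=\E[B]$, $r=\lambda\E[K]\E[B^2]/2$ and $\kappa=\E[K(K-1)]/\E[K]$.
\end{theorem}
\begin{proof}
By PASTA, $\E[S^B]$ is the mean of \eqref{eq:given} when $A$ consists of $K$ independent uniform points. Given $K$ and $X$, each of the other $K-1$ points $z$ is uniform on $(0,X)$, so $X-z$ has the same law as $z$. Therefore
\[
\E\Big[\sum_{z\in A}e^{\rho(X-z)}\Big]
=1+\E\Big[\sum_{z\in A\setminus\{X\}}e^{\rho z}\Big]
=1+\E[K]\,\frac{e^\rho-1}{\rho}-\E\big[e^{\rho X}\big].
\]
Since $b\E[K]/\rho=1/\lambda$, we obtain
\begin{equation}
\label{eq:compact}
\E[S^B]=r+c\,\E[X]+\frac{e^\rho-1}{\lambda}-\Big(b+\frac{b\kappa}{\rho}\Big)\Big(\E\big[e^{\rho X}\big]-1\Big).
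\end{equation}
Finally, $X$ is the maximum of $K$ independent uniform variables and has distribution function $\tilde K$, so
\[
\E[X]=\E\Big[\frac{K}{K+1}\Big],\qquad
\E\big[e^{\rho X}\big]=e^\rho-\rho\int_0^1e^{\rho x}\tilde K(x)\dx x .
\]
With these values \eqref{eq:compact} is \eqref{eq:main}.
\end{proof}

\begin{remark}
The main intermediate results of \cite{EABR} are now by-products. By \eqref{eq:little} and Proposition \ref{prop:w}, the mean density of waiting customers at distance $x$ exists and equals $\Lambda(r+c(1-x))$, as in \cite[Proposition 5]{EABR}. Their mean total number is $\Lambda(\alpha+2r+b\kappa)/(2(1-\rho))$, as in \cite[Lemma 1]{EABR}. The term $be^{\rho(X-z)}$ in \eqref{eq:given} is the mean delay caused by one service, which \cite[Lemma 2]{EABR} computes from the branching process.
\end{remark}

\begin{remark}
The exponentials in \eqref{eq:main} come only from the difference $d$ in Step 3. They reflect that the last customer of a batch has all her companions between herself and the server, whereas an arbitrary customer has on average $\kappa$ companions spread over the whole circle. For $K\equiv1$ there are no companions, and \eqref{eq:given} reduces to $b+r+cX$, with mean $b+(\alpha+\lambda\E[B^2])/(2(1-\rho))$.
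\end{remark}

\begin{thebibliography}{99}
\bibitem{Asmussen} S.~Asmussen. \emph{Applied Probability and Queues}, 2nd edition. Springer, 2003.

\bibitem{Bremaud} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{CG} E.~G. Coffman, Jr. and E.~N. Gilbert. A continuous polling system with constant service times. \emph{IEEE Transactions on Information Theory} 32 (1986), 584--591.

\bibitem{EABR} T.~Engels, I.~Adan, O.~Boxma and J.~Resing. Batch sojourn time in polling systems on a circle. arXiv:2308.12793, August 2023.

\bibitem{EABR2} T.~Engels, I.~Adan, O.~Boxma and J.~Resing. Polling on a circle with non-uniform batch arrivals. arXiv:2503.04448, March 2025.

\bibitem{FC} S.~W. Fuhrmann and R.~B. Cooper. Application of decomposition principle in $M/G/1$ vacation model to two continuum cyclic queueing models---especially token-ring LANs. \emph{AT\&T Technical Journal} 64 (1985), 1091--1099.

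\bibitem{GAK} J.~P. van der Gaast, I.~J.~B.~F. Adan and R.~B.~M. de Koster. The analysis of batch sojourn-times in polling systems. \emph{Queueing Systems} 85 (2017), 313--335.

\bibitem{HS} D.~P. Heyman and S.~Stidham, Jr. The relation between customer and time averages in queues. \emph{Operations Research} 28 (1980), 983--994.

\bibitem{KS92} D.~P. Kroese and V.~Schmidt. A continuous polling system with general service times. \emph{Annals of Applied Probability} 2 (1992), 906--927.

\bibitem{KS93} D.~P. Kroese and V.~Schmidt. Queueing systems on a circle. \emph{ZOR -- Methods and Models of Operations Research} 37 (1993), 303--331.

\bibitem{WAH} E.~M.~M. Winands, I.~J.~B.~F. Adan and G.~J. van Houtum. Mean value analysis for polling systems. \emph{Queueing Systems} 54 (2006), 35--44.

\bibitem{Wolff} R.~W. Wolff. Poisson arrivals see time averages. \emph{Operations Research} 30 (1982), 223--231.
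\end{thebibliography}

\end{document}
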